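# A Lower Bound of 8/3 on the Integrality Gap of the Weighted Even-Cycle Transversal LP in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An *even-cycle transversal* of a graph $G=(V,E)$ is a set of vertices that meets every cycle of even length. Given costs $c_v\ge 0$, the problem ECT asks for a cheapest such set. If $\mathcal C$ denotes the family of even cycles of $G$, the standard relaxation is

$$\min\ c^Tx\qquad\text{s.t.}\qquad x(C)\ge 1\quad\forall C\in\mathcal C,\qquad x\ge 0.\tag{$\mathrm P_{\mathrm{ECT}}$}$$

Its *integrality gap* on a class of graphs is the supremum, over all graphs in the class and all costs, of the ratio between the integral and the fractional optimum.

A gap of 2 is easy to obtain in the plane. In $K_{2,n}$, give cost $n$ to the two vertices of degree $n$ and cost 1 to the others. Every transversal costs at least $n-1$, while putting $1/2$ on each cheap vertex costs $n/2$. We know of no better lower bound for planar graphs in the literature.

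Fiorini, Joret and Pietropaoli [5] showed that the gap is $\Theta(\log n)$ in general graphs for the closely related problem of hitting *diamonds*, that is, subdivisions of three parallel edges. For ECT in planar graphs, the manuscript [1] gives an upper bound of 9, and Göke, Koenemann, Mnich and Sun [8] prove $47/7$. Much better bounds hold for the *uncrossable* cycle families of Goemans and Williamson [7], such as all cycles or all odd cycles. For every such family the planar gap is at most $2.4$, by a theorem of Berman and Yaroslavtsev [3]. Even cycles are not uncrossable, but this does not by itself show that their LP is worse.

We show that it is worse. **With general vertex costs, the gap of $(\mathrm P_{\mathrm{ECT}})$ in planar graphs is at least $8/3$**, even for maximum degree 3 and treewidth 3 (Section 2). The blended inequalities of [1, 8] are implied by the LP, so no analysis based on them can get below $8/3$. The same graphs give a gap of at least $16/5$ for the diamond LP, where $K_{2,n}$ gives 3.

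We then prove three upper bounds that limit how far the example can be improved.

- Suppose that $G$ has an induced tree of undeletable vertices whose removal leaves a forest, as our example does. On such instances the gap is exactly $8/3$ (Section 3).
- On graphs of treewidth at most 2 the gap is exactly 2, so treewidth 3 is needed (Section 4).
- Our example also works when edges are deleted instead of vertices. For that version the planar gap lies between $8/3$ and $10/3$ (Section 5).

We do not determine the exact gap for general planar graphs with vertex costs.

Two elementary facts are used throughout. Every diamond contains an even cycle. If two distinct cycles share an edge, their union contains a diamond.

## 2 Even cycles in planar graphs

### 2.1 One level, and why it fails

Figure 1 shows a path, the *spine*, that carries $k$ arches. Each arch is joined to a second path, the *rail*. The vertices $\ell_i,r_i,s_i$ have cost 1, and all other vertices are expensive.

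```
   t1 ---------- t2 ---------- t3        rail
   |             |             |
   s1            s2            s3
   |             |             |
   m1            m2            m3
  /  \          /  \          /  \
 l1   r1       l2   r2       l3   r3
 |    |        |    |        |    |
 a1 - b1 ----- a2 - b2 ----- a3 - b3     spine
```

Figure 1: One level of the construction, for $k=3$.

The cycles $a_i\ell_im_ir_ib_i$ are odd, and every other cycle has at least four cheap vertices. The LP can therefore put $1/4$ on each cheap vertex and pay $3/4$ per arch. A transversal that also had to destroy the odd cycles would pay 2 for almost every arch, a ratio of $8/3$. Of course it need not destroy them: it can delete the $s_i$ and pay 1 per arch.

To prevent this, we place a cheaper copy of the whole picture under each arch, on the same spine, and repeat. The odd cycles of two nested arches share an edge of the spine, so they cannot both survive. A transversal can then collect the saving on only one level's worth of arches. The LP pays nothing extra, because two arches together already carry weight 1.

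### 2.2 Nesting the arches

Fix $k\ge3$. Let $W$ be the set of words over $\{1,\dots,k\}$ of length between 1 and $k$. The *children* of a word $u$ with $0\le|u|<k$ are $u1,\dots,uk$.

For each $w\in W$ take vertices $a_w,b_w,\ell_w,m_w,r_w,s_w,t_w$, and define paths by concatenation:

$$Z_w=\begin{cases}a_w\,b_w&\text{if }|w|=k,\\ a_w\,Z_{w1}\cdots Z_{wk}\,b_w&\text{if }|w|<k.\end{cases}$$

The graph $G_k$ is the union of

- the spine $Z=Z_1Z_2\cdots Z_k$;
- the arch $a_w\ell_wm_wr_wb_w$ and the path $m_ws_wt_w$, for each $w\in W$;
- the rail $R_u=t_{u1}t_{u2}\cdots t_{uk}$, for each word $u$ with $0\le |u|<k$.

We call $\ell_w$ and $r_w$ the *legs* of $w$. The vertices $\ell_w,r_w,s_w$ are *cheap* and have cost $k^{-|w|}$. Every other vertex has cost $2k$. Note that

$$\sum_{w\in W}k^{-|w|}=k.\tag{1}$$

Let $C_w$ be the cycle formed by $Z_w$ and the arch of $w$. The path $Z_w$ has an even number of vertices, so $C_w$ is odd.

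The graph $G_k-V(Z)$ is a forest. It has one tree $T_u$ for each rail $R_u$, consisting of $R_u$ and the vertices $\ell_w,m_w,r_w,s_w$ for the children $w$ of $u$. Only legs of this forest have neighbours on $Z$, and each leg has exactly one.

**Lemma 2.1.** *The graph $G_k$ is planar, has maximum degree 3, and has treewidth at most 3.*

*Proof.* The degree bound is immediate. For $0\le|u|<k$, let $J_u$ consist of $T_u$, its edges to $Z$, and the cycle

$$a_u\,a_{u1}\,b_{u1}\cdots a_{uk}\,b_{uk}\,b_u\,a_u.$$

For the empty word, $a_u$ and $b_u$ are two new vertices. Then $J_u$ is a subdivision of a Halin graph, that is, of a plane tree together with a cycle through its leaves in their cyclic order. So $J_u$ is planar and has treewidth at most 3 [4].

Add the graphs $J_u$ in order of increasing $|u|$. Each one after the first meets the union of the earlier ones in exactly the edge $a_ub_u$. Gluing along an edge preserves planarity and the treewidth bound, and the final union contains $G_k$. □

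### 2.3 Analysis

**Lemma 2.2.** *Let $x$ be $1/4$ on the cheap vertices and 0 elsewhere. Then $x$ is feasible for $(\mathrm P_{\mathrm{ECT}})$, and $c^Tx=3k/4$.*

*Proof.* The cost follows from (1). Let $C$ be a cycle. It meets $Z$ and is not contained in $Z$, and each component of $C-V(Z)$ is a path between two distinct legs.

If there are at least two components, then $C$ contains four legs. If there is one component and it joins legs of different words $w$ and $w'$, then $C$ contains these two legs as well as $s_w$ and $s_{w'}$. In both cases $x(C)\ge1$. In the remaining case $C=C_w$ for some $w$, and $C$ is odd. □

**Lemma 2.3.** *Every vertex set $S$ that meets all diamonds of $G_k$ has cost at least $2k-3$.*

*Proof.* We may assume that $S$ contains only cheap vertices. Call $w$ *intact* if neither of its legs is in $S$. Call $w$ *linked* if $s_w\notin S$ and at least one of its legs is not in $S$.

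If $S$ contains none of $\ell_w,r_w,s_w$, then $w$ is both intact and linked. If $S$ contains exactly one of them, then $w$ is intact or linked. With (1), this gives

$$c(S)\ \ge\ 2k-\sum_{w\text{ intact}}k^{-|w|}-\sum_{w\text{ linked}}k^{-|w|}.\tag{2}$$

If $u\in W$ is a proper prefix of $w$, then $C_u$ and $C_w$ share the path $Z_w$, so their union contains a diamond. Hence no intact word is a prefix of another. A uniformly random word of length $k$ has prefix $w$ with probability $k^{-|w|}$, and these events are disjoint for distinct intact words. The first sum in (2) is therefore at most 1.

Three linked children of a word $u$ would give three disjoint paths from $R_u$ to $Z$ in $G_k-S$. Together with subpaths of $R_u$ and $Z$, they would form a diamond. So at most two of the $k$ children of any word are linked. By (1), the second sum is at most $(2/k)\cdot k=2$. □

Every even-cycle transversal meets all diamonds, and $(2k-3)/(3k/4)=8/3-4/k$. The three lemmas therefore give the main result.

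**Theorem 2.4.** *With general vertex costs, $(\mathrm P_{\mathrm{ECT}})$ has integrality gap at least $8/3$ on planar graphs of maximum degree 3 and treewidth at most 3.*

The *diamond LP* of [5] has a constraint $x(D)\ge1$ for each diamond $D$ in place of the cycle constraints.

**Corollary 2.5.** *With general vertex costs, the diamond LP has integrality gap at least $16/5$ on the same class.*

*Proof.* Put $1/4$ on each leg and $1/8$ on each $s_w$. This costs $5k/8$, so by Lemma 2.3 it suffices to check feasibility.

Let $D$ be a diamond. Each component of $D-V(Z)$ is a tree with at least two leaves, and all its leaves are legs. If $D$ has at least four legs, we are done. Otherwise there is exactly one component. It is not a path, since $D$ would then have only one cycle. So it has three legs. These belong to at least two words $w,w'$, and $D$ contains $s_w$ and $s_{w'}$. Its weight is thus at least $3/4+2/8=1$. □

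## 3 Hitting even cycles in graphs with a spine

We now show that no other choice of trees, costs or attachments to an undeletable spine gives more than $8/3$, even without planarity.

All our upper bounds use the fractional local ratio method of Bar-Yehuda et al. [2], in the following form. Let $\mathcal F$ be a family of nonempty subsets of a finite set, and let $x\ge0$ be a vector on that set.

- We call $\mathcal F$ *$\rho$-roundable* if, for every $c\ge0$, it has a hitting set of cost at most $\rho\,c^Tx$.
- We call a nonzero vector $\pi\ge0$ *$\rho$-good* if $\pi(S)\le\rho\,\pi^Tx$ for every inclusion-minimal hitting set $S$.

**Lemma 3.1.** *Suppose that $\mathcal F$ has a $\rho$-good vector $\pi$, and that for each element $v$ the family of members avoiding $v$ is $\rho$-roundable. Then $\mathcal F$ is $\rho$-roundable.*

*Proof.* Given $c$, take the largest $\varepsilon$ with $c'=c-\varepsilon\pi\ge0$. Then $c'_v=0$ for some $v$. Hit the members avoiding $v$ at $c'$-cost at most $\rho\,c'^Tx$, add $v$, and pass to a minimal hitting set $S$. Now $c(S)=c'(S)+\varepsilon\pi(S)\le\rho\,c^Tx$. □

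Each element $v$ of a minimal hitting set $S$ has a *witness*: a member of $\mathcal F$ that meets $S$ only in $v$.

**Theorem 3.2.** *Let $Z$ be an induced tree of $G$ such that $G-V(Z)$ is a forest. Let $x$ be feasible for $(\mathrm P_{\mathrm{ECT}})$ and zero on $Z$. Then for all costs $c\geq 0$ there is an even-cycle transversal that avoids $Z$ and costs at most $\frac83c^Tx$. The constant cannot be lowered, even for planar $G$.*

*Proof.* The last sentence follows from Lemmas 2.1–2.3.

An *ear* is a path with nonempty interior outside $Z$ and both ends in $Z$; the ends may coincide. Let $C_P$ be the cycle obtained by closing an ear $P$ through $Z$. Call $P$ *long* if $x(P)\ge1/2$, and *short* otherwise. The cycles of two distinct short ears share no edge, since their union would otherwise contain an even cycle of weight less than 1.

It suffices to hit the long ears. Indeed, suppose that all ears $P_1,\dots,P_q$ of a cycle $C$ are short. As $Z$ is a tree, $C$ is the symmetric difference of the cycles $C_{P_i}$. These are edge-disjoint, so $q=1$. Then $x(C)<1/2$, and $C$ is odd.

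We apply Lemma 3.1 to the interiors of the long ears. By induction on $|V|$, we only need an $8/3$-good vector whenever a long ear exists.

**Threads.** In the forest $G-V(Z)$, replace each edge to $Z$ by an edge to a new leaf of weight 0. Ears become paths between new leaves. Take a component that has a long ear, and let the tree $T$ be the union of its ears.

Fix proper 2-colourings of $T$ and $Z$. Call a leaf of $T$ red if its colour agrees with that of the vertex of $Z$ that it represents, and blue otherwise. An ear $P$ between two red or two blue leaves has $C_P$ even, so $x(P)\ge1$.

A *thread* is a maximal path of $T$ whose interior vertices have degree 2. Its vector is 1 on its interior and $1/2$ on each end that is not a leaf. Its *length* is the inner product of this vector with $x$. The weight of an ear is the sum of the lengths of its threads.

Let $S$ be a minimal hitting set. If $S$ contains an interior vertex of a thread, then the witness of that vertex contains the whole thread. Hence each thread vector has value at most 1 on $S$, and a thread of length at least $3/8$ gives a good vector. Assume from now on that all threads are shorter than $3/8$.

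**Forks.** As $T$ has a long ear, it now has a vertex of degree at least 3. Two leaves whose threads end at the same such vertex have different colours, so there are at most two of them. Consequently the vertices of degree at least 3, with the threads between them, form a tree $T'$ with at least two vertices. Each leaf of $T'$ is a *fork*: a vertex with exactly three threads, one of which goes to a red leaf and one to a blue leaf.

Let $m,p$ be the first two vertices of a longest path in $T'$. Let $\alpha\le\beta$ be the lengths of the two pendant threads at $m$, and let $\gamma$ be the length of the thread from $m$ to $p$. We claim that we may assume

$$\beta+\gamma\ge\tfrac12,\qquad\text{and}\qquad \alpha+\beta+\gamma\ge\tfrac34\ \text{ if }\ \alpha+\beta\ge\tfrac12.\tag{3}$$

Some other thread at $p$ leads to a leaf or to a fork.

- Suppose it leads to a leaf. That leaf has the same colour as one of the leaves at $m$, so $\beta+\gamma>5/8$. If $\alpha+\beta\ge1/2$, then also $\alpha>1/8$. This gives (3).
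- Suppose it leads to a fork, with lengths $\alpha',\beta',\gamma'$. Adding the inequalities for the red ear and the blue ear gives $(\alpha+\beta+2\gamma)+(\alpha'+\beta'+2\gamma')\ge2$. After exchanging the two forks if necessary, $\alpha+\beta+2\gamma\ge1$. This also gives (3).

**Case 1: $\alpha+\beta\ge1/2$.** Let $\pi$ be the sum of the three thread vectors at $m$. If $m\in S$, then $S$ contains no interior vertex of these threads, and $\pi(S)\le3/2+1/2$. If $m\notin S$, then $S$ does not meet all three threads, because the witness of an interior vertex of a pendant thread contains a second thread at $m$. In both cases $\pi(S)\le2$, and $\pi^Tx\ge3/4$ by (3).

**Case 2: $\alpha+\beta<1/2$.** Let $\pi$ be the sum of the vectors of the threads of lengths $\beta$ and $\gamma$. The ear between the two leaves at $m$ is short, so every long ear through $m$ contains the thread from $m$ to $p$. Among the vertices of $S$ in the support of $\pi$, the one farthest from $p$ thus has a witness that contains all the others. Hence $\pi(S)\le1$, and $\pi^Tx\ge1/2$ by (3).

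In both cases $\pi$ is $8/3$-good. □

## 4 Hitting even cycles in graphs of treewidth two

The obstacle in this class is a long chain of odd cycles, called a *piece* in [1, 5]. Those papers handle pieces with blended inequalities, and correcting the parity costs an additional unit in the ratio. We avoid this loss by replacing each piece with one that has a single odd cycle.

**Theorem 4.1.** *With general vertex costs, $(\mathrm P_{\mathrm{ECT}})$ has integrality gap exactly 2 on graphs of treewidth at most 2.*

*Proof.* The lower bound is given by $K_{2,n}$.

For the upper bound we allow loopless multigraphs in which each edge has a parity; a path or cycle is even if its parities sum to an even number. Both vertices and edges, together called *elements*, have costs and variables and may be deleted. The original problem is the case in which all edges are odd and prohibitively expensive.

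Take a counterexample $(G,c,x)$ of treewidth at most 2 with the fewest elements. Thus $x$ is feasible, and every transversal costs more than $2c^Tx$. By Lemma 3.1 there is no 2-good vector. This has two consequences.

- Every element lies on an even cycle, since its unit vector would otherwise be good.
- Every even cycle contains at least three elements of some minimal transversal, since its incidence vector would otherwise be good.

A minimal transversal never contains both an edge and one of its ends. Hence parallel edges have different parities. We call such a pair of edges a *digon*.

A *chain* with ends $u\ne v$ is a subgraph obtained from a $u$–$v$ path by turning some edges into digons, such that its interior vertices have no other edges in $G$. Its *inner* elements are those other than $u$ and $v$. An even cycle that uses an inner element runs through the chain from $u$ to $v$.

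**A chain without digons is a single edge.** Otherwise replace it by one edge of the same parity. Give this edge the least cost of an inner element and the total $x$-value of the inner elements. This is a smaller counterexample.

**No chain has two or more digons.** Suppose that a chain $P$ has digons $\{e_i,f_i\}$, $1\le i\le q$, where $q\ge2$ and $x_{e_i}\le x_{f_i}$. Let $\gamma$ be the least cost of a set of inner elements that meets all $u$–$v$ paths in $P$. For $j\in\{0,1\}$, define $\alpha_j$ in the same way for the paths of parity $j$.

Replace the inner elements of $P$ by a vertex $p$, an even edge $pv$, and two edges $g_0,g_1$ between $u$ and $p$. Both $p$ and $pv$ cost $\gamma$. The edge $g_j$ has parity $j$ and cost $\alpha_j$. The new graph is smaller and has treewidth at most 2. Each of its transversals yields a transversal of $G$ of no greater cost, by substituting the sets that define $\gamma,\alpha_0,\alpha_1$.

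Let $P_0$ be the $u$–$v$ path in $P$ that uses all the $e_i$. Let $j$ be its parity, let $L$ be the $x$-value of its inner elements, and let $\delta=\min_i(x_{f_i}-x_{e_i})$. Give $p$ the value $L$, give $g_{1-j}$ the value $\delta$, and give the other new elements the value 0. The result is feasible, because $P$ has a path of parity $j$ with inner value $L$ and one of parity $1-j$ with inner value $L+\delta$.

Let $N$ be the set of inner elements that are not digon edges. Each element of $N$, and each digon, meets all $u$–$v$ paths in $P$. The set $\{f_1,\dots,f_q\}$ meets all of them except $P_0$. Therefore

$$\gamma L+\alpha_{1-j}\delta\ \le\ \sum_{z\in N}c_zx_z+\sum_i(c_{e_i}+c_{f_i})x_{e_i}+\delta\sum_ic_{f_i}.$$

Since $x_{e_i}+\delta\le x_{f_i}$, the right-hand side is at most the old fractional cost of the inner elements. We again have a smaller counterexample.

**Finding a good cycle.** Let $B$ be a block containing at most one cut vertex of $G$, and let $B^\circ$ be its underlying simple graph. As $B$ contains an even cycle, $B^\circ$ is 2-connected and has at least three vertices.

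Every simple 2-connected graph of treewidth 2 has at least two vertices of degree 2. We can therefore suppress degree-2 vertices of $B^\circ$, other than the cut vertex, until two edges become parallel. These edges correspond to two chains $P,Q$ of $G$ that have the same ends $u,v$ and are otherwise disjoint. One of them has an interior vertex, and hence a digon. So some even cycle $C$ runs through both.

Let $S$ be a minimal transversal. If $S$ contains $u$ or $v$, then it contains no inner element of $P$ or $Q$. Moreover, $S\cap C$ never contains two inner elements of the same chain. One of the two would not be a digon edge, and would thus lie on the witness of the other. Hence $|S\cap C|\le2$ for every $S$, a contradiction. □

## 5 Planar graphs with edge costs

In the *edge version* of ECT, costs and variables belong to edges, and a transversal is a set of edges. The cheap vertices of $G_k$ have degree 2 and are pairwise non-adjacent. Move the cost and the variable of each to one of its edges, and give all other edges cost $2k$. Section 2 then gives a gap of at least $8/3$ for this version too.

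For the upper bound, fix a plane graph and a feasible $x$. To simplify the numbers, let $y=10x$, so that $y(C)\ge10$ for every even cycle $C$. Call a cycle *short* if $y(C)<5$, and *long* otherwise. As before, distinct short cycles share no edge. We will hit all long cycles.

### 5.1 The average length of a long face

Let $B$ be a block that contains a cycle but is not itself a cycle. We identify the faces of $B$ with their boundary cycles. For distinct faces $f,g$, let $y_{fg}$ be the total $y$-value of their common edges.

**Lemma 5.1.** *If distinct faces $f,g$ of $B$ share an edge and $y(f),y(g)<10$, then $y(f)+y(g)-2y_{fg}\ge10$.*

*Proof.* Both faces are odd. By planarity, their common vertices appear in the same cyclic order on both, up to reversal. So the symmetric difference of $f$ and $g$ splits into edge-disjoint cycles, each made of an arc $P$ of $f$ and an arc $Q$ of $g$ between consecutive common vertices. These cycles have total value $y(f)+y(g)-2y_{fg}$, and their total number of edges is even.

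If one of them is even, or two of them are long, we are done. Otherwise one of them, say $P\cup Q$, is odd. Replacing $P$ by $Q$ in $f$, and $Q$ by $P$ in $g$, gives two even cycles of total value $y(f)+y(g)<20$. This is impossible. □

**Lemma 5.2.** *If $y_{fg}<3$ for all distinct faces $f,g$ of $B$, then $\sum_{f\text{ long}}(y(f)-6)\ge0$.*

*Proof.* Let $F$ be the set of faces with $y(f)\ge2.8$. For distinct $f,g\in F$, put

$$\lambda_f=\max\{y(f),5\},\qquad \varphi_f=\frac{36}{\lambda_f}-5,\qquad \omega_{fg}=\max\{0,\ y_{fg}(\varphi_f+\varphi_g)\}.$$

If $f\in F$ shares an edge with a face outside $F$, then $y(f)>7.2$ by Lemma 5.1, and so $\varphi_f<0$. Since $y(f)=\sum_{g\neq f}y_{fg}$, it follows that

$$\sum_{f\in F}y(f)\varphi_f\le\sum_{\{f,g\}\subseteq F}\omega_{fg}.\tag{4}$$

On the left, a long face contributes $6-5(y(f)-6)$, and a short face in $F$ contributes $2.2\,y(f)\ge6$. It therefore suffices to bound the right-hand side by $6|F|$. We will show that all distinct $f,g,h\in F$ satisfy

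$$\omega_{fg}\le3\qquad\text{and}\qquad\omega_{fg}+\omega_{gh}+\omega_{fh}\le6.\tag{5}$$

For $|F|\le2$ the first inequality is enough. For $|F|\geq 3$, the pairs of faces that share an edge form a simple planar graph on $F$. Extend it to a triangulation and sum the second inequality over the $2|F|-4$ triangles. Each edge is counted twice, so the right-hand side of (4) is at most $6|F|-12$.

To prove (5), call $f$ *heavy* if $y(f)\ge10$. We always have $\varphi_f\le2.2$, and $\varphi_f\le-1.4$ if $f$ is heavy. So $\omega_{fg}\le2.4$ if $f$ or $g$ is heavy.

If neither is heavy, let $\tau=\tau_{fg}=(\lambda_f+\lambda_g)/2-5\ge0$. Lemma 5.1 gives $y_{fg}\le\tau$. By convexity, $\varphi_f+\varphi_g\le36/(5+2\tau)-2.8$. The product of this bound with $\tau$ is at most 3, because $5.6\tau^2-16\tau+15>0$ for all $\tau$. This proves the first inequality in (5). For the second, we may now assume that all three terms are positive.

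**Case 1: one face, say $f$, is heavy.** Then $\varphi_g,\varphi_h>1.4$, so $\lambda_g,\lambda_h<6$. Put $d_g=\lambda_g-5$ and $d_h=\lambda_h-5$. We have $\varphi_g=2.2-7.2\,d_g/\lambda_g\le2.2-d_g$. Hence $\omega_{fg}\le2.4-3d_g$, and likewise $\omega_{fh}\le2.4-3d_h$. Also $\omega_{gh}\le4.4\,\tau_{gh}=2.2(d_g+d_h)$. The sum is at most $4.8$.

**Case 2: no face is heavy.** Put $\Lambda=\lambda_f+\lambda_g+\lambda_h$ and $\Phi=\varphi_f+\varphi_g+\varphi_h$. We bound $y_{fg}$ by $\tau_{fg}$, and likewise for the other two pairs. Using $\tau_{fg}+\tau_{fh}=(\lambda_f+\Lambda-20)/2$ and $\lambda_f\varphi_f=36-5\lambda_f$, we get

$$2(\omega_{fg}+\omega_{gh}+\omega_{fh})\le108-5\Lambda+(\Lambda-20)\Phi.\tag{6}$$

Suppose that $\Lambda\le20$. The arithmetic–harmonic mean inequality gives $\Phi\ge324/\Lambda-15$. The right-hand side of (6) is then at most $732-20(\Lambda+324/\Lambda)\le12$.

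Suppose that $\Lambda>20$. Convexity gives $\Phi\le\frac{36}5+\frac{36}5+\frac{36}{\Lambda-10}-15\le3$. The right-hand side of (6) is then at most $48-2\Lambda<12$. □

### 5.2 Rounding

We apply Lemma 3.1 to the edge sets of the long cycles. By induction on the number of edges, it suffices to find a $10/3$-good vector whenever a long cycle exists. The degree count below is that of Goemans and Williamson [6], applied to the planar dual.

Let $B$ be a block containing a long cycle, and let $S$ be any minimal hitting set. Each edge of $S$ in $B$ has a witness in $B$, so $B-S$ is connected. The duals of these edges therefore form a forest $S^*$ on the faces of $B$.

Suppose that the common edges of two faces have total $y$-value at least 3. This includes the case in which $B$ is a cycle. Let $\pi$ be the incidence vector of these edges. They are parallel in the dual, so $\pi(S)\le1\le\frac{10}3\pi^Tx$.

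Otherwise let $\pi_e$ be the number of long faces of $B$ that contain $e$, and let $n$ be the number of long faces. The vector $\pi$ is nonzero, since two short faces cannot share an edge.

No short face $f$ is a leaf of $S^*$. Suppose that $e$ is the only edge of $S$ on $f$, and let $C$ be its witness. The symmetric difference of $C$ and $f$ avoids $S$ and contains a cycle $D\ne f$ through an edge of $f$. As $D$ avoids $S$, it is short. But distinct short cycles share no edge.

The non-isolated vertices of a forest have average degree at most 2, and the short faces among them have degree at least 2. So the degrees of the long faces in $S^*$ sum to at most $2n$. With Lemma 5.2,

$$\pi(S)\ \le\ 2n\ \le\ \frac13\sum_{f\text{ long}}y(f)\ =\ \frac{10}3\,\pi^Tx.$$

Thus $\pi$ is $10/3$-good. Every even cycle is long, so we have proved the following.

**Theorem 5.3.** *For the edge version of ECT with general edge costs, the integrality gap on planar graphs is at least $8/3$ and at most $10/3$.*
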